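# MONOTONE VARIATIONAL SYSTEMS THAT ARE BOTH METRICALLY REGULAR AND LIPSCHITZ STABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized equations $0\in f(x,y)+Q(y)$ that are locally monotone in the decision variable $y\in Y$ at the reference parameter. The field is assumed to have a locally closed graph, and the base to be strictly differentiable with a surjective derivative in $x$. We ask in which real Banach spaces $Y$ the solution map can be metrically regular and Lipschitz-like at the same time. If this happens around a single point, then $Y$ and $Y^*$ are Asplund and $Y^{**}/Y$ is isomorphic to a Hilbert space, with distortion estimated by the exact bounds. A separable space carries such a system if and only if it admits a monotone linear isomorphism onto its dual. For separable reflexive spaces this means exactly that $Y$ or $Y\times\mathbb R$ is symplectic. Reflexivity is not necessary: every Hilbert space occurs as $Y^{**}/Y$, even with both exact bounds equal to one.

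*Keywords:* Parametric variational systems; Monotone mappings; Metric regularity; Lipschitzian stability; Asplund spaces; Symplectic Banach spaces

## 1 Introduction

The subject of this paper is the interplay between two well-posedness properties of the parametric *generalized equation*

$$0\in f(x,y)+Q(y) \tag{1.1}$$

with *base* $f\colon X\times Y\to Y^*$ and *field* $Q\colon Y\rightrightarrows Y^*$, where $X$ and $Y$ are real Banach spaces. Both properties refer to the *solution map*

$$S(x):=\{y\in Y\mid 0\in f(x,y)+Q(y)\}. \tag{1.2}$$

The *Lipschitz-like* property of $S$ expresses stability of solutions under changes of the parameter. *Metric regularity* of $S$ expresses stability of the inverse problem, in which parameters are recovered from solutions.

Aragón Artacho and Mordukhovich [1] related each of these properties to the opposite property of the field, in two independent lines of equivalence. They deduced that metric regularity of $S$, and even its weak version, fails for broad classes of set-valued *monotone* fields. This extended results of [14] from Asplund spaces to arbitrary Banach spaces. The obstruction found there lies in the field. Combining the two lines of [1] suggests looking for an obstruction in the space:

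*In which Banach spaces $Y$ can the solution map of a monotone system have both properties at once?*

Either property alone is possible in every space: take $X=Y^*$ and $f(x,y)=-x$, and let $Q$ be the zero mapping or the normal cone mapping to $\{0\}$. Systems with both properties are called *doubly well-posed* below. Under the standing assumptions of Definition 2.1 we obtain the following answers.

- In any Banach space, double well-posedness forces $Y$ and $Y^*$ to be *Asplund* and $Y^{**}/Y$ to be *isomorphic to a Hilbert space* (Theorem 4.2). In all other spaces, Lipschitzian stability excludes even weak metric regularity (Corollary 4.3).
- A separable space carries a doubly well-posed monotone system if and only if it carries a *linear* one (Corollary 3.4).
- For separable reflexive spaces and separable Banach lattices, this holds if and only if $Y$ or $Y\times\mathbb R$ is *symplectic* (Theorem 5.2).
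- Every Hilbert space occurs as $Y^{**}/Y$, with both exact bounds of $S$ equal to one (Corollary 6.2).

Let us compare this with earlier work. The single-valuedness of Lipschitz-like monotone mappings goes back to Kenderov [10]; see [18] for a recent treatment of their metric regularity. For convex subdifferentials our question has a classical answer: only isomorphs of Hilbert spaces occur, as a consequence of Kwapień's theorem [11]. For the linear symmetric case see also [17]. It is also classical that a skew isomorphism $Y\to Y^*$ forces reflexivity; cf. [9]. Monotone operators are sums of positive symmetric and skew ones, yet they turn out to allow nonreflexive spaces. Our example is a renormed interpolation space of Pisier and Xu [16], and it also answers Problem 3.21 of Yao [19] in the negative.

Differentiation of bi-Lipschitz mappings is a standard way of producing linear embeddings [3, Chapter 7]. It does not produce isomorphisms in general. Nonseparable counterexamples are presented in [3], and separable ones have recently been announced in [15]. Here monotonicity supplies the missing surjectivity. It also yields the Radon–Nikodým property needed for differentiation, which we do not assume.

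The paper proceeds as follows. Section 2 collects definitions and known facts. Section 3 contains the separable reduction and the linearization theorem, and Section 4 derives the restrictions on the space. Sections 5 and 6 treat reflexive and nonreflexive spaces, respectively.

We denote the closed unit balls of $Y$ and $Y^*$ by $\mathbb B$ and $\mathbb B^*$, regard $Y$ as a subspace of $Y^{**}$, and write $Z^\perp\subset Y^*$ for the annihilator of $Z\subset Y$. Isomorphisms are always linear and onto.

## 2 Basic Notions and Preliminary Results

A mapping $F$ between Banach spaces is *Lipschitz-like* around $(\bar y,\bar v)\in\operatorname{gph}F$ with modulus $\ell$ if

$$F(y)\cap V\subset F(y')+\ell\|y-y'\|\mathbb B\quad\text{for all }y,y'\in U,$$

where $U$ and $V$ are some neighborhoods of $\bar y$ and $\bar v$, and $\mathbb B$ is here the unit ball of the range space. The infimum of such moduli is $\operatorname{lip}F(\bar y,\bar v)$. *Metric regularity* of $F$ around $(\bar y,\bar v)$ is equivalent to the Lipschitz-like property of $F^{-1}$ around $(\bar v,\bar y)$, with $\operatorname{reg}F(\bar y,\bar v)=\operatorname{lip}F^{-1}(\bar v,\bar y)$. Following [1], $F$ is *weakly metrically regular* around $(\bar y,\bar v)$ if it is metrically regular around graph points arbitrarily close to $(\bar y,\bar v)$.

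A subset of $Y\times Y^*$ is *monotone* if $\langle v-v',y-y'\rangle\ge0$ for any two of its elements. We apply this term to mappings from $Y$ to $Y^*$, and from $Y^*$ to $Y$, through their graphs. *Local monotonicity* refers to the intersection of the graph with a neighborhood of the given point.

**Definition 2.1. (Monotone and doubly well-posed systems.)** *We call (1.1) a* MONOTONE SYSTEM *at $(\bar x,\bar y)\in\operatorname{gph}S$ if:*

(i) *$f$ is strictly differentiable at $(\bar x,\bar y)$ and $D:=\nabla_xf(\bar x,\bar y)$ is surjective;*

(ii) *the graph of $Q$ is locally closed around $(\bar y,-f(\bar x,\bar y))$;*

(iii) *$F:=f(\bar x,\cdot)+Q$ is locally monotone around $(\bar y,0)$.*

*Such a system is* DOUBLY WELL-POSED *if $S$ is both metrically regular and Lipschitz-like around $(\bar x,\bar y)$.*

Condition (iii) holds, for instance, when $f(\bar x,\cdot)$ and $Q$ are monotone. Put $g(x,y):=f(x,y)-f(\bar x,y)$. Then (1.1) reads $0\in g(x,y)+F(y)$, and $g$ has the strict derivative $(D,0)$ at $(\bar x,\bar y)$. Theorems 3.3(i) and 5.1 of [1], applied to this form of the equation, give the following statement.

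**Proposition 2.2. (The two lines of equivalence.)** *For a monotone system at $(\bar x,\bar y)$ we have:*

(i) *For $(x,y)\in\operatorname{gph}S$ close to $(\bar x,\bar y)$, the map $S$ is metrically regular around $(x,y)$ if and only if $F$ is Lipschitz-like around $(y,-g(x,y))$. At the reference point, $\operatorname{lip}F(\bar y,0)\le\|D\|\cdot\operatorname{reg}S(\bar x,\bar y)$.*

(ii) *$S$ is Lipschitz-like around $(\bar x,\bar y)$ if and only if $F$ is metrically regular around $(\bar y,0)$, and $\operatorname{reg}F(\bar y,0)\le\operatorname{reg}D\cdot\operatorname{lip}S(\bar x,\bar y)$.*

We also need three facts from Banach space theory.

**(F1)** A space is *Asplund* if and only if each of its separable subspaces has a separable dual. Quotients of Asplund spaces are Asplund.

**(F2)** Every Banach space that embeds isomorphically into a separable dual has the Radon–Nikodým property (RNP). A Lipschitz mapping from a nonempty open subset of a separable Banach space into a space with the RNP is Gâteaux differentiable at some point [3, Chapters 5 and 6].

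**(F3)** Let $d_H(E)$ be the infimum of $\|T\|\|T^{-1}\|$ over all isomorphisms $T$ of $E$ onto Hilbert spaces, with $d_H(\{0\}):=1$. Then $d_H(E)$ is the supremum of $d_H$ over the finite-dimensional subspaces of $E$; see [8].

The next lemma is a classical consequence of Minty's argument; cf. [5]. It is essential that the mapping takes its values in $Y$ and not merely in $Y^{**}$.

**Lemma 2.3. (Variational inequalities in dual spaces.)** *Let $C\subset Y^*$ be nonempty, convex, and weak$^*$ compact, and let $P\colon C\to Y$ be monotone and norm continuous. Then there is $u\in C$ with $\langle v-u,P(u)\rangle\ge0$ for all $v\in C$.*

*Proof.* The sets $C_v:=\{u\in C\mid\langle v-u,P(v)\rangle\ge0\}$ are weak$^*$ closed. The variational inequality over $\operatorname{co}\{v_1,\dots,v_n\}$ has a solution by the finite-dimensional Hartman–Stampacchia theorem. By monotonicity this solution lies in each $C_{v_i}$. Compactness now gives $u\in\bigcap_{v\in C}C_v$. Hence $\langle v-u,P(u+t(v-u))\rangle\ge0$ for $v\in C$ and $t\in(0,1]$, and we let $t\downarrow0$. $\square$

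## 3 Linearization of Monotone Systems via Separable Reduction

In view of Proposition 2.2, we study mappings that satisfy the following hypothesis.

**(H)** *$F\colon Y\rightrightarrows Y^*$ is locally monotone, Lipschitz-like, and metrically regular around a point of its graph.*

By translation we take this point to be $(0,0)$. Throughout the section, fix $\ell>\operatorname{lip}F(0,0)$ and $m>\operatorname{reg}F(0,0)$. The first step applies the argument of Kenderov [10] to both $F$ and $F^{-1}$.

**Lemma 3.1. (Bi-Lipschitz localization.)** *Under* (H) *there are open neighborhoods $U\subset Y$ and $V\subset Y^*$ of the origins and a monotone bijection $G\colon U\to V$ with $G(0)=0$ such that $G$ is $\ell$-Lipschitz and $P:=G^{-1}$ is $m$-Lipschitz.*

*Proof.* Choose $a>0$ so that the Lipschitz-like inclusions for $F$ and $F^{-1}$ hold on the open balls of radius $a$, and so that the part $\Gamma$ of $\operatorname{gph}F$ in the product of these balls is monotone.

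Let $(y,v),(y,v')\in\Gamma$ and $h\in Y$. For small $t>0$ there is $v_t$ with $(y+th,v_t)\in\Gamma$ and $\|v_t-v'\|\le\ell t\|h\|$. Monotonicity gives $\langle v_t-v,h\rangle\ge0$, and so $\langle v'-v,h\rangle\ge0$. Thus $v=v'$. The same argument applies to $F^{-1}$, with directions $h\in Y^*$. Hence $\Gamma$ is the graph of an injective mapping $G$.

Take $b\in(0,a)$ with $3b\max\{\ell,m\}<a$. If $\|y\|<b$, the Lipschitz-like inclusion shows that $G(y)$ is defined and $\|G(y)\|\le\ell b$. If also $\|y'\|<b$, it gives $v'\in F(y')$ with $\|v'-G(y)\|\le\ell\|y-y'\|$. Since $\|v'\|<a$, we have $v'=G(y')$. So $G$ is $\ell$-Lipschitz on the open $b$-ball. Likewise, $G^{-1}$ is defined and $m$-Lipschitz on the open $b$-ball of $Y^*$. It remains to put

$$U:=\{y\mid\|y\|<b,\ \|G(y)\|<b\},\qquad V:=\{v\mid\|v\|<b,\ \|G^{-1}(v)\|<b\}.\qquad\square$$

The next lemma is the key step. Given two subspaces in duality, we say that the first *norms* the second if the norm of each element of the second equals its supremum over the unit ball of the first. Rich families of pairs with property (iv) below characterize Asplund spaces, as shown by Cúth and Fabian [7]. Here (iv) is derived from monotonicity, with no assumption on $Y$.

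**Lemma 3.2. (Separable reduction.)** *Assume* (H), *and let $E\subset Y^{**}$ and $W_0\subset Y^*$ be separable subspaces. Then there are closed separable subspaces $Z\subset Y$ and $W\subset Y^*$ with $W_0\subset W$ such that:*

(i) *$G(U\cap Z)\subset W$ and $P(V\cap W)\subset Z$;*

(ii) *$Z$ norms $W$, and $W$ norms $E+Z$;*

(iii) *$d(\xi,Z)=d(\xi,Y)$ for all $\xi\in E$, so that in particular $E\cap Y\subset Z$;*

(iv) *the restriction map $w\mapsto w|_Z$ is an isometry of $W$ onto $Z^*$.*

*Proof.* Taking minimizing sequences for a countable dense subset of $E$, we find a separable subspace $Z_0\subset Y$ that satisfies (iii). Inductively choose separable subspaces

$$W_{n+1}\supset W_n\cup G(U\cap Z_n),\qquad Z_{n+1}\supset Z_n\cup P(V\cap W_{n+1})$$

such that $W_{n+1}$ norms $E+Z_n$ and $Z_{n+1}$ norms $W_{n+1}$. Let $Z$ and $W$ be the closures of the respective unions. Since $U$ and $V$ are open and $G$ and $P$ are continuous, (i)–(iii) hold. The restriction map is isometric by (ii), and it remains to prove that it is onto.

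Fix $\rho>0$ with $\rho\mathbb B^*\subset V$ and $2m\rho\mathbb B\subset U$, and put $\varepsilon:=\rho/(3+6\ell m)$. By the Hahn–Banach theorem it suffices to show that each $v\in\varepsilon\mathbb B^*$ agrees on $Z$ with an element of $W$. Apply Lemma 2.3 to $P$ on the set

$$C:=(v+Z^\perp)\cap\rho\mathbb B^*,$$

and let $u$ be the solution obtained. We claim that $\|u\|<\rho$.

If $h\in Z^\perp$ and $\|h\|\le\rho/2$, then $v-h\in C$. Since $\langle u,P(u)\rangle\ge0$ and $\|P(u)\|\le m\rho$, the variational inequality yields

$$\langle h,P(u)\rangle\le\langle v-u,P(u)\rangle\le\varepsilon m\rho .$$

Taking the supremum over $h$ gives $d(P(u),Z)\le2m\varepsilon$. Pick $z\in Z$ with $\|z-P(u)\|\le3m\varepsilon$. Then $\|z\|\le2m\rho$, so $z\in U$, and $w:=G(z)\in W$ satisfies $\|w-u\|\le3\ell m\varepsilon$. As $Z$ norms $W$ and $u|_Z=v|_Z$, we get

$$\|w\|=\|w|_Z\|\le(1+3\ell m)\varepsilon,\qquad\text{and hence}\qquad\|u\|\le(1+6\ell m)\varepsilon<\rho .$$

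Consequently $u\pm h\in C$ for all small $h\in Z^\perp$. The variational inequality now shows that $Z^\perp$ annihilates $P(u)$, that is, $P(u)\in Z$. Therefore $u=G(P(u))\in W$ by (i), and $u|_Z=v|_Z$. $\square$

**Theorem 3.3. (Linearization on separable subspaces.)** *Assume* (H), *and let $Z$ be as in Lemma 3.2. Then there is a monotone isomorphism $A\colon Z\to Z^*$ with $\|A\|\le\ell$ and $\|A^{-1}\|\le m$.*

*Proof.* Identify $W$ with $Z^*$. This is a separable dual, so by (F2) the mapping $G\colon U\cap Z\to Z^*$ has a Gâteaux derivative $T$ at some point. Since $P$ is $m$-Lipschitz, $\|Th\|\ge\|h\|/m$ for all $h\in Z$. Thus $Z$ embeds into $Z^*$ and has the RNP.

Applying (F2) again, we find a Gâteaux derivative $B\colon Z^*\to Z$ of $P\colon V\cap W\to Z$ at some point. Passing to the limit in difference quotients gives

$$\ell^{-1}\|w\|\le\|Bw\|\le m\|w\|\quad\text{and}\quad\langle w,Bw\rangle\ge0\quad\text{for all }w\in Z^*.$$

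In particular, $B$ has closed range. Suppose that $w\in Z^*$ annihilates this range. Then for all $w'\in Z^*$ and $t\in\mathbb R$ we have

$$0\le\langle w+tw',B(w+tw')\rangle=t\langle w',Bw\rangle+t^2\langle w',Bw'\rangle .$$

It follows that $Bw=0$, and so $w=0$. Hence $B$ is onto, and $A:=B^{-1}$ has the required properties. $\square$

**Corollary 3.4. (Characterization in separable spaces.)** *A separable Banach space $Y$ is the decision space of a doubly well-posed monotone system if and only if there is a monotone isomorphism $A\colon Y\to Y^*$.*

*Proof.* Necessity follows from Proposition 2.2 and Theorem 3.3 with $E=Y$. For sufficiency take

$$X:=Y^*,\qquad f(x,y):=-x,\qquad Q:=A, \tag{3.1}$$

in which case $S=A^{-1}$. $\square$

## 4 Failure of Double Well-Posedness for Major Classes of Banach Spaces

We now derive restrictions on $Y$ that hold without separability. The next lemma shows that the symmetric part of a monotone isomorphism controls the whole quotient $Z^{**}/Z$.

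**Lemma 4.1. (Bidual quotients in the linear case.)** *If $B\colon Z^*\to Z$ is a monotone isomorphism and $Z\ne\{0\}$, then*

$$d_H(Z^{**}/Z)\le\sqrt{2\|B\|\,\|B^{-1}\|}.$$

*Proof.* The form $\langle v,Bw\rangle+\langle w,Bv\rangle$ on $Z^*$ is bounded, symmetric, and positive semidefinite. It therefore equals $(Rv\,|\,Rw)$ for a bounded operator $R$ from $Z^*$ into a Hilbert space $H$ with norm $|\cdot|$. Thus $B+B^*=R^*R$ as operators from $Z^*$ to $Z^{**}$.

Let $N\subset Z^{***}$ be the annihilator of $Z$, so that $N=(Z^{**}/Z)^*$. Since $B$ takes its values in $Z$,

$$\langle\eta,B^*v\rangle=(R^{**}\eta\,|\,Rv)\quad\text{for all }\eta\in N,\ v\in Z^*. \tag{4.1}$$

This gives $\|R^*R^{**}\eta\|\le\|B\|\|\eta\|$, and hence

$$|R^{**}\eta|^2=\langle\eta,R^*R^{**}\eta\rangle\le\|B\|\,\|\eta\|^2. \tag{4.2}$$

For the opposite estimate take $\xi\in Z^{**}$ with $\|\xi\|\le1$ and put $v:=(B^*)^{-1}\xi$. Then

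$$|Rv|^2=2\langle v,Bv\rangle=2\langle\xi,v\rangle\le2\|B^{-1}\|.$$

Inserting $v$ into (4.1) and taking the supremum over $\xi$, we obtain

$$\|\eta\|\le\sqrt{2\|B^{-1}\|}\;|R^{**}\eta|. \tag{4.3}$$

By (4.2) and (4.3), $R^{**}$ maps $N$ isomorphically onto a closed subspace of $H$, with distortion at most $\sqrt{2\|B\|\|B^{-1}\|}$. In particular $Z^{**}/Z$ is reflexive, and it satisfies the same estimate by duality. $\square$

**Theorem 4.2. (Geometry of the decision space.)** *Let $Y\ne\{0\}$ be a Banach space that admits a mapping satisfying* (H). *Then:*

(i) *$Y$ and $Y^*$ are Asplund spaces.*

(ii) *$Y^{**}/Y$ is isomorphic to a Hilbert space.*

*In particular, these conclusions hold if $Y$ is the decision space of a doubly well-posed monotone system. In that case*

$$d_H(Y^{**}/Y)\le\sqrt{2\,\|D\|\cdot\operatorname{reg}D\cdot\operatorname{reg}S(\bar x,\bar y)\cdot\operatorname{lip}S(\bar x,\bar y)}. \tag{4.4}$$

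*Proof.* Given separable subspaces $E\subset Y$ and $W_0\subset Y^*$, take $Z\supset E$ and $W\supset W_0$ from Lemma 3.2. Then $Z^*$ is separable, and hence so is $E^*$. By Theorem 3.3, $W$ is isomorphic to $Z$. Thus $W^*$ is separable, and hence so is $W_0^*$. Assertion (i) follows from (F1).

Next let $E\subset Y^{**}$ be finite-dimensional, and take the corresponding $Z$ and $W$. We may assume that $Z\neq\{0\}$ by choosing $W_0\ne\{0\}$. For $\xi\in E$, regard $\xi|_W$ as an element of $W^*=Z^{**}$. Parts (ii) and (iii) of Lemma 3.2 give

$$d(\xi|_W,Z)=\inf_{z\in Z}\|(\xi-z)|_W\|=\inf_{z\in Z}\|\xi-z\|=d(\xi,Y).$$

So the image of $E$ in $Y^{**}/Y$ embeds linearly and isometrically into $Z^{**}/Z$. Theorem 3.3 and Lemma 4.1 yield $d_H(Z^{**}/Z)\le\sqrt{2\ell m}$. By (F3) we conclude that $d_H(Y^{**}/Y)\le\sqrt{2\ell m}$, which proves (ii). Letting $\ell$ and $m$ decrease to the exact bounds of $F$ and using Proposition 2.2, we arrive at (4.4). $\square$

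The factor $\|D\|\cdot\operatorname{reg}D$ in (4.4) is the relative condition number used in [1]. We next obtain a counterpart of [1, Theorem 4.2] in which the field need not be multivalued.

**Corollary 4.3. (Lipschitzian stability excludes weak metric regularity.)** *Suppose that one of the following conditions holds:*

(a) *$Y$ or $Y^*$ is not Asplund;*

(b) *$Y^{**}/Y$ is not isomorphic to a Hilbert space;*

(c) *$Y$ is separable and not isomorphic to $Y^*$.*

*If the solution map of a monotone system at $(\bar x,\bar y)$ is Lipschitz-like around this point, then it is not weakly metrically regular around it.*

*Proof.* By Proposition 2.2(ii), $F$ is metrically regular and locally monotone around all graph points close to $(\bar y,0)$. If $S$ were weakly metrically regular, Proposition 2.2(i) would make $F$ Lipschitz-like around one of these points. Then (H) would hold. This contradicts Theorem 4.2 in cases (a) and (b), and Theorem 3.3 with $E=Y$ in case (c). $\square$

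**Remark 4.4. (The role of monotonicity.)** Condition (a) covers every space that contains $\ell_1$ or $c_0$. For many classical spaces, such as $L^p[0,1]$ with $p\ne2$, double well-posedness is already ruled out by the theory of Lipschitz embeddings [3], without monotonicity.

In general, however, monotonicity cannot be dropped. Let $JT$ be the James tree space. It is separable, its dual is nonseparable, and $JT^{**}\cong JT\times\ell_2(I)$ for a set $I$ of cardinality continuum [12]. The space

$$Y:=JT\times JT^*\times\ell_2(I)$$

is then isomorphic to its dual and is not Asplund. For any isomorphism $A\colon Y\to Y^*$, the solution map of (3.1) is both metrically regular and Lipschitz-like. A similar example for condition (b) is given in Remark 6.3(ii).

## 5 Double Well-Posedness in Reflexive Spaces via Symplectic Forms

A Banach space $Y$ is *symplectic* if there is an isomorphism $K\colon Y\to Y^*$ that is *skew*, meaning that $\langle Ky,y\rangle=0$ for all $y$; see [6, 9]. The basic example is the primal-dual space $E\times E^*$ with $E$ reflexive. We show that on a reflexive space the symmetric part of a monotone isomorphism can be removed, up to a parity obstruction.

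**Proposition 5.1. (Monotone versus skew isomorphisms.)** *A reflexive space $Y$ admits a monotone isomorphism onto $Y^*$ if and only if $Y$ or $Y\times\mathbb R$ is symplectic.*

*Proof.* Skew operators are monotone, so for the "if" part we need only consider a skew isomorphism $\widetilde K$ on $Y\times\mathbb R$. It has the form

$$\widetilde K(y,t)=(Ky+ta,-\langle a,y\rangle)$$

with $K$ skew and $a\in Y^*$. Let $e$ be the functional $(y,t)\mapsto t$. The rank-one perturbation $\widetilde K+\langle e,\cdot\rangle e$ is invertible, because $1+\langle e,\widetilde K^{-1}e\rangle=1$. It sends $(y,t)$ to $(v,0)$ exactly when $t=\langle a,y\rangle$ and $Ky+\langle a,y\rangle a=v$. Hence the monotone operator $K+\langle a,\cdot\rangle a$ is bijective.

Conversely, let $A\colon Y\to Y^*$ be a monotone isomorphism. By reflexivity, $A^*\colon Y\to Y^*$ is also an isomorphism. Write $A+A^*=R^*R$, where $R$ maps $Y$ into a real Hilbert space $H$, and put $M:=RA^{-1}R^*$. Then

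$$M^*M=R(A^*)^{-1}(A+A^*)A^{-1}R^*=M+M^*,$$

and likewise $MM^*=M+M^*$. Thus $O:=I-M$ is an orthogonal operator on $H$.

If $H_0:=\ker(I+O)$ has finite odd dimension, replace $(Y,A,H,R)$ by

$$(Y\times\mathbb R,\ A\oplus1,\ H\times\mathbb R,\ R\oplus\sqrt2).$$

This replaces $O$ by $O\oplus(-1)$. We may therefore assume that the dimension of $H_0$ is even or infinite, and it suffices to show that $Y$ is then symplectic.

There is an orthogonal operator $O_1$ with $O_1^2=O$ and $O_1+O_1^*\ge0$. On $H_0$ take an orthogonal complex structure. On the orthogonal complement of $H_0$, apply the function $e^{i\theta}\mapsto e^{i\theta/2}$, $|\theta|<\pi$, to the complexification of $O$. This is legitimate because the point $-1$ has spectral measure zero there. The resulting operator is real because the function commutes with conjugation.

Now $T:=(I+O_1)^{-1}$ is bounded, and $T+T^*=I$. Hence

$$K:=A-R^*TR=A(I-A^{-1}R^*TR)$$

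is skew. The operator $I-(A^{-1}R^*)(TR)$ is invertible if and only if $I-(TR)(A^{-1}R^*)$ is. The latter equals

$$I-TM=I-(I+O_1)^{-1}(I-O_1^2)=O_1 .$$

Thus $K$ is an isomorphism. $\square$

**Theorem 5.2. (Symplectic characterization of double well-posedness.)** *Let $Y$ be a separable Banach space that is either reflexive or a Banach lattice. Then $Y$ is the decision space of a doubly well-posed monotone system if and only if $Y$ or $Y\times\mathbb R$ is symplectic.*

*Proof.* For reflexive $Y$, combine Corollary 3.4 with Proposition 5.1. For a lattice it is enough to check that each of the two conditions implies reflexivity. The first excludes subspaces isomorphic to $c_0$ or $\ell_1$ by Theorem 4.2(i), and a Banach lattice without such subspaces is reflexive [13, Theorem 1.c.5]. As for the second, the adjoint of a skew isomorphism $K$ is injective on the bidual and extends the surjection $-K$. So every symplectic space is reflexive. $\square$

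## 6 Double Well-Posedness in Nonreflexive Spaces

It remains to show that the Hilbert space in Theorem 4.2(ii) can be nonzero. We use the real interpolation space with parameters $(1/2,2)$ between sequences of bounded variation and bounded sequences. This scale of spaces and its duality were studied by Pisier and Xu [16]. Our observation is that, for a suitable choice of the pairing, the self-duality is monotone. An averaging procedure in the manner of Asplund [2] then makes it isometric.

**Theorem 6.1. (A monotone isometry onto the dual of a nonreflexive space.)** *There is a separable Banach space $Y_0$ with $\dim Y_0^{**}/Y_0=1$ that admits a monotone linear isometry $A$ onto $Y_0^*$.*

*Proof.* We divide the argument into four steps.

*Step 1: the space.* For a real sequence $y=(y_i)_{i\ge1}$ put $y_0:=0$, and denote its limit, when it exists, by $y_\infty$. Let $c$ and $bv$ be the spaces of convergent sequences and of sequences of bounded variation. Define norms on $\ell_\infty$ and $bv$, respectively, by

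$$\sigma(y):=\tfrac12\sup_{i,k\ge0}|y_i-y_k|,\qquad\nu(y):=|y_\infty|+\sum_{i\ge1}|y_i-y_{i-1}|.$$

Consider the pairing

$$[v,y]:=\sum_{i\ge1}v_i(y_i-y_{i-1}).$$

It converges on $\ell_\infty\times bv$. It also converges on $bv\times c$, where summation by parts gives

$$[v,y]=v_\infty y_\infty-\sum_{i\ge0}(v_{i+1}-v_i)y_i. \tag{6.1}$$

The map $y\mapsto(-y_\infty,y_1-y_0,y_2-y_1,\dots)$ identifies $(bv,\nu)$ with the zero-sum hyperplane of $\ell_1$. The space $(c,\sigma)$ is the quotient of $C(\{0,1,\dots,\infty\})$ by the constants, and its dual consists of the measures of total mass zero. Together with (6.1), this shows that $v\mapsto[v,\cdot]$ gives isometric identifications

$$(bv,\nu)^*=(\ell_\infty,\sigma),\qquad(c,\sigma)^*=(bv,\nu). \tag{6.2}$$

For $j\in\mathbb Z$ define norms on $bv$ and $\ell_\infty$, respectively, by

$$J_j(y)^2:=2^{-j}\nu(y)^2+2^j\sigma(y)^2,\qquad K_j(y)^2:=\inf_{u\in bv}\big\{2^{-j}\nu(u)^2+2^j\sigma(y-u)^2\big\}.$$

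The spaces $(bv,J_j)$ and $(c,K_j)$ are a subspace and a quotient of the $\ell_2$-sum of $(bv,2^{-j/2}\nu)$ and $(c,2^{j/2}\sigma)$. Hence (6.2) yields, isometrically,

$$(bv,J_j)^*=(\ell_\infty,K_j),\qquad(c,K_j)^*=(bv,J_j). \tag{6.3}$$

Finally, for $y\in\ell_\infty$ put

$$\|y\|_K^2:=\sum_jK_j(y)^2,\qquad\|y\|_J^2:=\inf\Big\{\sum_jJ_j(u^j)^2\ \Big|\ u^j\in bv,\ y=\sum_ju^j\text{ in }\ell_\infty\Big\}.$$

Up to constants, these are the discrete $K$- and $J$-norms of $Y_0:=(bv,\ell_\infty)_{1/2,2}$. By the equivalence and density theorems of real interpolation [4, Theorems 3.3.1 and 3.4.2], they are finite exactly on $Y_0$, they are equivalent complete norms there, and $bv$ is continuously and densely embedded in $Y_0$. In particular, $Y_0$ is separable and continuously embedded in $c$.

*Step 2: the operator.* Any $\phi\in Y_0^*$ coincides on $bv$ with $[v,\cdot]$ for a unique $v\in\ell_\infty$. Summation is a metric quotient map from the $\ell_2$-sum of the spaces $(bv,J_j)$ onto $(Y_0,\|\cdot\|_J)$. By (6.3), the corresponding dual norm of $\phi$ is therefore $\|v\|_K$. So $\phi\mapsto v$ is an isometry of $(Y_0,\|\cdot\|_J)^*$ into $(Y_0,\|\cdot\|_K)$. Its range contains the dense subspace $bv$ by (6.1), and hence it is onto.

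Let $A\colon Y_0\to Y_0^*$ be the inverse of this map. Then $\langle Av,y\rangle=[v,y]$ whenever $v,y\in Y_0$ and one of them lies in $bv$. For $y\in bv$ we have

$$\langle Ay,y\rangle=\tfrac12y_\infty^2+\tfrac12\sum_{i\ge1}(y_i-y_{i-1})^2\ge0 .$$

By density, $A$ is monotone.

The space $(Y_0,\|\cdot\|_K)$ embeds diagonally and isometrically into the $\ell_2$-sum of the spaces $(c,K_j)$. By (6.3) and the Hahn–Banach theorem, the corresponding dual norm of $Av$ is the least value of $(\sum_jJ_j(u^j)^2)^{1/2}$ subject to $Av=\sum_j[u^j,\cdot]$ on $Y_0$. When this value is finite, $\sum_ju^j$ converges in $Y_0$, and the constraint says that $v=\sum_ju^j$. So this dual norm equals $\|v\|_J$.

*Step 3: the bidual.* Put $(\Lambda y)_i:=y_\infty-y_{i-1}$ for $i\ge1$. The operator $\Lambda$ is bounded on $bv$ and on $c$, and hence on $Y_0$. Formula (6.1) gives $[v,y]=[\Lambda y,v]$ for $v,y\in bv$, so that $A^*|_{Y_0}=A\Lambda$.

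The range of $\Lambda$ is the hyperplane $\{v\in Y_0\mid v_\infty=0\}$. Indeed, $(\Lambda y)_\infty=0$ for every $y$. Conversely, if $v_\infty=0$, then $v=\Lambda y$ for $y_i:=v_1-v_{i+1}$, and $y\in Y_0$ by the same interpolation argument. Thus the isomorphism $A^*\colon Y_0^{**}\to Y_0^*$ carries $Y_0$ onto a hyperplane, and $\dim Y_0^{**}/Y_0=1$.

*Step 4: renorming.* For an equivalent norm $N$ on $Y_0$ with dual norm $N^*$, put $N^\circ(y):=N^*(Ay)$. We seek $N$ with $N^\circ=N$. The operation $\circ$ reverses order, and

$$N^{\circ\circ}(y)=\sup\{\langle Ay,z\rangle\mid N^*(Az)\le1\}=N^{**}\big((A^*)^{-1}Ay\big).$$

Passing to bidual norms commutes with quadratic means, as is seen by taking the second adjoint of the diagonal embedding into an $\ell_2$-sum. Hence the class of norms satisfying $N^{\circ\circ}=N$ is stable under quadratic means, as well as under $\circ$. By Step 2 it contains $N_0:=\|\cdot\|_K$. It therefore contains all the norms defined by

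$$N_{k+1}^2:=\tfrac12\big(N_k^2+(N_k^\circ)^2\big).$$

Both $N_k^\circ(y)N_k(z)$ and $N_k(y)N_k^\circ(z)$ are upper bounds for $\langle Ay,z\rangle$. Averaging them and using the Cauchy–Schwarz inequality gives $\langle Ay,z\rangle\le N_{k+1}(y)N_{k+1}(z)$, that is, $N_{k+1}^\circ\le N_{k+1}$. For $k\ge1$ it follows that

$$N_k^\circ\le N_{k+1}^\circ\le N_{k+1}\le N_k,\qquad N_{k+1}^2-(N_{k+1}^\circ)^2\le\tfrac12\big(N_k^2-(N_k^\circ)^2\big).$$

So $N_k$ and $N_k^\circ$ converge to a common equivalent norm $N$. Applying $\circ$ to $N_k^\circ\le N\le N_k$ gives $N_k^\circ\le N^\circ\le N_k$. Hence $N^\circ=N$, which means that $A$ is an isometry for this norm. $\square$

**Corollary 6.2. (All Hilbert spaces occur.)** *For every Hilbert space $H$ there is a doubly well-posed monotone system with $\operatorname{reg}S(\bar x,\bar y)=\operatorname{lip}S(\bar x,\bar y)=1$ whose decision space $Y$ has $Y^{**}/Y$ isometric to $H$.*

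*Proof.* If $H=\{0\}$, take $Y=\mathbb R$ and $A=1$ in (3.1). Otherwise write $H=\ell_2(I)$ and take $Y:=\ell_2(I,Y_0)$. Then $Y^{**}/Y=\ell_2(I,Y_0^{**}/Y_0)$ is isometric to $H$. Use (3.1) with the operator of Theorem 6.1 acting in each coordinate. $\square$

**Remark 6.3. (Sharpness and further consequences.)**

(i) Estimate (4.4) is sharp up to the factor $\sqrt2$. Take $Y:=\ell_1^n(Y_0)$ and let $A$ act coordinatewise in (3.1). Then $\|D\|=\operatorname{reg}D=\operatorname{reg}S=1$ and $\operatorname{lip}S=n$, while $d_H(Y^{**}/Y)=d_H(\ell_1^n)=\sqrt n$.

(ii) Let $1<p<2$ and $1/p+1/q=1$. The space $\ell_p(Y_0)\times\ell_q(Y_0)$ is separable and isomorphic to its dual, so it satisfies neither (a) nor (c) of Corollary 4.3. Its bidual quotient is $\ell_p\times\ell_q$. Hence it carries no doubly well-posed monotone system.

(iii) A monotone operator is *ultramaximally monotone* if its graph is maximal monotone in $Y^{**}\times Y^*$. Yao [19, Problem 3.21] asked whether a space with a continuous linear operator of this kind must be reflexive. The operator $A$ of Theorem 6.1 is a counterexample. Indeed, let $(\xi,v)$ be monotonically related to its graph, and write $v=Ay$. Testing at $y+tz$ gives $\langle\xi-y-tz,-tAz\rangle\ge0$ for all $t\in\mathbb R$. Thus $\langle\xi-y,Az\rangle=0$ for all $z$, and $\xi=y$ because $A$ is onto.

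(iv) The operator $A^*|_{Y_0}$ is a monotone isometric embedding of $Y_0$ into $Y_0^*$ that is not onto. By the proof of Theorem 3.3, every monotone isomorphic embedding in the opposite direction is onto. This asymmetry is the reason for differentiating $P$, and not only $G$, in that proof.

(v) For nonseparable $Y$, Theorem 4.2 holds in full, but we have linearized the system only on arbitrarily large separable subspaces. We do not know whether Corollary 3.4 remains true without separability.
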